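# On the number of inner products needed by a limited memory interior point step

Claude

*Autonomous unpublished manuscript*

**Abstract:** The direction of a limited memory interior point method solves a linear system whose matrix has three terms: an L-BFGS matrix with $r$ pairs, a diagonal matrix due to the bounds, and a term of rank at most $p$ due to the other constraints. We ask whether this system admits an analogue of the two-loop recursion. We consider programs, independent of the number $n$ of variables, made of componentwise semialgebraic operations and of sums over all the components. Only the sums that involve the diagonal term are counted. In exact arithmetic, the optimal count is exactly $r^2+4r+rp+p(p+3)/2$. For $p=0$ and large $r$, this is about half the count of the compact formula. The lower bound persists for well conditioned data and for sufficiently accurate approximate solutions. Outside this class of programs, and for $p=0$, a randomized formula gives an approximate direction in $O(nr)$ operations plus a term independent of $n$. For fixed accuracy and failure probability, this term is polynomial in $r$ and in the ratios of the BFGS scaling factors.

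**Key words:** algebraic complexity, interior point method, limited memory method, lower bound, quasi-Newton method, randomized linear algebra

## 1 Introduction

We study the cost of one iteration of the interior point algorithm of Armand and Ségalat [1]. This algorithm applies to problems

$$\begin{cases}\min\ f(x),\\ g(x)\ge 0,\quad x^L\le x\le x^U,\end{cases}\tag{1.1}$$

with a large number $n$ of variables and a moderate number $p$ of general constraints. Its primal direction solves

$$Bd=b,\qquad B:=M+N+AA^\top.\tag{1.2}$$

Here $M$ is an L-BFGS matrix built from $r$ vector pairs and $-b$ is the gradient of the barrier function. The nonnegative diagonal matrix $N$ comes from the bounds, and the $p$ columns of $A$ are scaled constraint gradients. Every diagonal entry of $N$ may change from one iteration to the next.

Without constraints, the two-loop recursion [2] solves (1.2) with $2r$ inner products. With constraints, [1] uses the compact representation of [3] and needs $O(n(p+r)^2)$ operations. For bounds alone, the count given there is $n(7r^2+15r+24)/2+O(r^3)$. The later recursions of Erway, Jain and Marcia [4, 5] also cost $O(nr^2)$. This raises the following question: *do the bounds really force a cost that is quadratic in the memory, and how many inner products are needed?* The number of inner products also measures the data exchanged when the variables are distributed among processors, as in [6].

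We answer this question for the *vector programs* defined in Section 2. These treat all the components alike, and sums that do not involve $N$ are free. The least number of other sums that gives $d$ exactly is

$$Q(r,p):=r^2+4r+rp+\tfrac12p(p+3).\tag{1.3}$$

Hence no such program has a count linear in $r$. On the other hand, $r(r+p-1)$ of the inner products formed by the compact formula can be avoided. We then show that, for bound constraints, the term $nr^2$ can be removed if an approximate direction is accepted and the components are grouped at random.

The closest lower bounds known to us concern general matrices of order $k$. Rabin [7] showed that solving a linear system by scalar products with its rows takes about $k^2/2$ products. Luo and Tsitsiklis [8] proved a communication bound of order $k^2$, for a restricted class of protocols, for computing an entry of the inverse of a sum of two matrices. Our bound concerns symmetric matrices, allows arbitrary adaptive linear measurements, and depends on the inertia.

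Three known tools are used: the product form of a rank two correction [9], a bound of Gerstenhaber type on spaces of nilpotent matrices [10, 11], and the sparse embedding of [12, 13, 14]. We include short proofs of the versions that we need.

Section 2 defines the model and states the main theorem. Section 3 gives a recursion that attains (1.3), and Section 4 proves its optimality. The randomized formula is the subject of Section 5.

## 2 Outline of the problem

We omit the iteration index and work in exact real arithmetic. Let $r\ge1$, $S=[s_1\ \dots\ s_r]$ and $Y=[y_1\ \dots\ y_r]$, with $y_i^\top s_i>0$. Put $\sigma_i:=y_i^\top y_i/y_i^\top s_i$ and, as in [1], $\sigma:=\sigma_r$. The L-BFGS matrix is $M=M^{(r)}$, where $M^{(0)}=\sigma I$ and

$$M^{(i)}=M^{(i-1)}+z_i^+(z_i^+)^\top-z_i^-(z_i^-)^\top,\qquad z_i^+:=\frac{y_i}{(y_i^\top s_i)^{1/2}},\quad z_i^-:=\frac{M^{(i-1)}s_i}{(s_i^\top M^{(i-1)}s_i)^{1/2}}.\tag{2.1}$$

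All the matrices $M^{(i)}$ are positive definite. Write $N=\operatorname{diag}(\nu_1,\dots,\nu_n)$ and set

$$k:=2r+p,\quad \Delta:=\sigma I+N,\quad Z:=[z_1^+\ \dots\ z_r^+\ \ A\ \ z_1^-\ \dots\ z_r^-],\quad J:=\operatorname{diag}(I_{r+p},-I_r).$$

Then $B=\Delta+ZJZ^\top$. By (2.1), $Z=[Y\ A\ S]\,\Gamma$, where $\Gamma$ is upper triangular and nonsingular. The entries of $\Gamma$ are obtained in $O(r^3)$ operations from the Gram matrix of $[S\ Y]$.

The next lemma restates the compact formula [1, Proposition 2.1] in this notation.

**Lemma 2.1** *The matrix $E:=J+Z^\top\Delta^{-1}Z$ has $r+p$ positive and $r$ negative eigenvalues, and*

$$B^{-1}=\Delta^{-1}-\Delta^{-1}ZE^{-1}Z^\top\Delta^{-1}.\tag{2.2}$$

*In particular, $d=\Delta^{-1}(b-Zw)$, where $Ew=v:=Z^\top\Delta^{-1}b$.*

**Proof.** Since $\det\Delta\,\det J\,\det E=\det B>0$, the matrix $E$ is nonsingular. This remains true when $N$ is replaced by $N+tI$ with $t\ge0$. As $t\to\infty$, $E$ tends to $J$, which gives the inertia. Equality (2.2) is the Sherman-Morrison-Woodbury formula. □

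Call *record* of the $j$-th variable the $j$-th row $\xi_j$ of $[S\ Y\ A\ b]$.

**Definition 2.2** *A vector program is a finite list of semialgebraic functions $\phi_1,\dots,\phi_\ell,\psi$, which may depend on $r$ and $p$ but not on $n$. It computes*

$$t_i=\sum_{j=1}^n\phi_i(\xi_j,\nu_j,t_1,\dots,t_{i-1}),\qquad i=1,\dots,\ell,\tag{2.3}$$

*and returns the vector $\hat d$ with components $\hat d_{(j)}=\psi(\xi_j,\nu_j,t_1,\dots,t_\ell)$. The sum $t_i$ is free if $\phi_i$ does not depend on its argument $\nu_j$. The cost of the program is the number of sums that are not free.*

Semialgebraic functions include all finite combinations of arithmetic operations, square roots and tests. The model thus allows linear combinations, diagonal scalings and componentwise products of vectors, as well as factorizations of small matrices, at no charge. All the inner products between columns of $[S\ Y\ A\ b]$ are also free.

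The two-loop recursion, the formulæ of [1] and any fixed number of conjugate gradient steps are vector programs. Forming $E$ and $v$ has cost $k(k+3)/2$. Fast matrix multiplication and random sampling lie outside the model, because they treat different indices $j$ differently.

**Theorem 2.3** *Let $r\ge1$ and $p\ge0$.*

(i) *There is a vector program of cost $Q(r,p)$ that returns the solution of (1.2) for every $n$ and all data.*

(ii) *For every $\kappa>1$, there is $\varepsilon_0=\varepsilon_0(r,p,\kappa)>0$ such that every vector program of cost less than $Q(r,p)$ satisfies $\|\hat d-d\|\ge\varepsilon_0\|d\|>0$ for some $n$ and some data. These data can be chosen with all $\nu_j\in\{1,2\}$ and $Y=HS$, where $H$ is symmetric positive definite with condition number at most $\kappa$.*

Part (i) is proved in Section 3 and part (ii) in Section 4. Note that

$$Q(r,p)=\tfrac12k(k+3)-r(r+p-1).\tag{2.4}$$

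## 3 A recursion and its computational cost

Each BFGS correction has one positive and one negative term. For this reason it can be absorbed by a single elementary factor, as observed in [9].

**Lemma 3.1** *Suppose that $I+ah^\top+ha^\top$ is positive definite. Then*

$$\delta:=\big((1+a^\top h)^2-\|a\|^2\|h\|^2\big)^{1/2},\qquad \gamma:=\frac{\|h\|^2}{1+a^\top h+\delta},\qquad c:=h-\gamma a$$

*are well defined, $\delta>0$, and $P:=I-ac^\top/\delta$ satisfies $P(I+ah^\top+ha^\top)P^\top=I$.*

**Proof.** Each of the two numbers $1+a^\top h\pm\|a\|\|h\|$ is an eigenvalue of the given matrix or is equal to 1. Both are therefore positive, so that $\delta>0$ and $1+a^\top h>0$. We have $\gamma\|a\|^2=1+a^\top h-\delta$, which gives $1+c^\top a=\delta$ and $\|c\|^2=2\gamma$. The first equality shows that $P^{-1}=I+ac^\top$. The second gives

$$(I+ac^\top)(I+ca^\top)=I+ac^\top+ca^\top+2\gamma aa^\top=I+ah^\top+ha^\top.\qquad\square$$

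### 3.1 Bound constraints case

Let $W_0:=\Delta^{-1/2}$. The matrices $W_i=P_i\cdots P_1W_0$ below are kept in factored form, so that applying $W_i$ or $W_i^\top$ to a vector takes $i$ inner products. The brackets give the cost in the sense of Definition 2.2.

**Computation of $d$ when $p=0$**

1. Form $\sigma$ and the vectors $z_i^\pm$. $[0]$
2. For $i=1,\dots,r$:
   - set $a_i:=W_{i-1}(z_i^+-z_i^-)$ and $h_i:=\frac12W_{i-1}(z_i^++z_i^-)$; $[2(i-1)]$
   - obtain $P_i$ from $(a_i,h_i)$ by Lemma 3.1 and set $W_i:=P_iW_{i-1}$. $[3]$
3. $\tilde b:=W_rb$. $[r]$
4. $d:=W_r^\top\tilde b$. $[r]$

We claim that $W_i(M^{(i)}+N)W_i^\top=I$. This is clear for $i=0$. If it holds for $i-1$, then (2.1) gives

$$W_{i-1}(M^{(i)}+N)W_{i-1}^\top=I+a_ih_i^\top+h_ia_i^\top.$$

This matrix is positive definite, so Lemma 3.1 applies and proves the claim for $i$. Hence $(M+N)^{-1}=W_r^\top W_r$. Step 2 costs $r^2+2r$, and the total is $r^2+4r$.

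### 3.2 General case

With $\tilde A:=W_rA$, we have $W_rBW_r^\top=I+\tilde A\tilde A^\top$.

**Computation of $d$ when $p\ge1$**

1. Perform Steps 1 to 3 above. $[r^2+3r]$
2. $\tilde A:=W_rA$. $[rp]$
3. Form $\tilde A^\top\tilde A$ and $\tilde A^\top\tilde b$. $[p(p+3)/2]$
4. $d:=W_r^\top\big(\tilde b-\tilde A(I+\tilde A^\top\tilde A)^{-1}\tilde A^\top\tilde b\big)$. $[r]$

The total is $Q(r,p)$, which proves Theorem 2.3(i).

The only free sums used are the entries of the Gram matrix of $[S\ Y]$, of which $4r-1$ are new at each iteration. The storage of long vectors remains $O(n(p+r))$. For $p=0$ and $r=20$, the cost is 480, against 860 for forming $E$ and $v$. This gain concerns inner products only: the recursion still needs $O(n(p+r)^2)$ operations, and its sums cannot all be formed at the same time.

## 4 Optimality analysis

We first bound the number of linear measurements needed to solve a symmetric system. We then build data on which every sum (2.3) is such a measurement.

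### 4.1 Symmetric systems

Let $\mathbb S^k$ be the space of real symmetric matrices of order $k$.

**Assumption 4.1** *The map $\theta\mapsto(E(\theta),v(\theta))$ is affine from $\mathbb R^D$ onto $\mathbb S^k\times\mathbb R^k$. For all $\theta\in[0,1]^D$, the matrix $E(\theta)$ is nonsingular, with $k_+$ positive and $k_-\le k_+$ negative eigenvalues.*

Denote the linear part of this map by $h\mapsto(E_h,v_h)$, and set

$$\Omega:=(0,1)^D,\qquad w(\theta):=E(\theta)^{-1}v(\theta),\qquad q_*:=\tfrac12k(k+3)-k_-(k_+-1).$$

After $q$ linear measurements, $\theta$ is known to lie in an affine subspace of codimension at most $q$. A dimension count alone gives little, because $w$ is constant on affine subspaces of codimension $k$. We must use the order in which the measurements are made. We will show that, for suitable answers, the matrices $E_h$ left unmeasured by a successful method satisfy the hypotheses of the next lemma.

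The superscript $\mathbb C$ denotes complexification. Transposes are never conjugated.

**Lemma 4.2** *Let $E\in\mathbb S^k$ be nonsingular with inertia $(k_+,k_-)$, where $k_-\le k_+$, and let $\mathcal V$ be a subspace of $\mathbb S^k$. Suppose that the matrices of $E^{-1}\mathcal V$ are strictly triangular in a common basis, and that $uu^\top\notin\mathcal V^{\mathbb C}$ for all nonzero $u\in\mathbb C^k$. Then $\dim\mathcal V\le k_-(k_+-1)$.*

**Proof.** Orthogonality and self-adjointness refer here to the form $\langle a,c\rangle=a^\top Ec$.

We first note that a linear space of nilpotent self-adjoint operators has dimension at most $k_+k_-$ (see also [11]). Indeed, choose a basis in which the form has matrix $\operatorname{diag}(I,-I)$. A self-adjoint operator whose upper right block vanishes is then a real symmetric matrix, and it is zero if it is nilpotent. Taking the upper right block is therefore injective on such a space.

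The operators of $\mathcal X:=E^{-1}\mathcal V$ are self-adjoint. Let $F$ be maximal among the $\mathcal X$-invariant subspaces with $F\subset F^\perp$. Then $\mathcal X$ acts by self-adjoint operators on the nondegenerate space $F^\perp/F$.

Suppose that this action is not zero. All products of $k$ operators of $\mathcal X$ vanish, so we can take a nonzero vector $a$ in the range of a longest nonzero product on $F^\perp/F$. Then $\mathcal Xa=0$ and $a=Xc$ for some $X\in\mathcal X$, whence $\langle a,a\rangle=\langle c,Xa\rangle=0$. Adding $a$ to $F$ contradicts maximality. Thus $\mathcal XF^\perp\subset F$. By maximality again, $F^\perp/F$ has no nonzero isotropic vector, so $\dim F=k_-$.

Let $\mathcal Y$ be the span of the operators $aa^\top E$ with $a\in F$. They are self-adjoint, vanish on $F^\perp$ and take their values in $F$. Adding them to an element of $\mathcal X$ does not change its diagonal blocks relative to $F\subset F^\perp\subset\mathbb R^k$. Hence $\mathcal X+\mathcal Y$ consists of nilpotent operators and has dimension at most $k_+k_-$.

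Suppose finally that $\mathcal X$ has codimension less than $k_-$ in $\mathcal X+\mathcal Y$. The condition $aa^\top E\in\mathcal X^{\mathbb C}$ then amounts to fewer than $k_-$ homogeneous quadratic equations on $F^{\mathbb C}$, so it has a nonzero solution $a$. The vector $u=Ea$ contradicts the hypothesis. Therefore $\dim\mathcal X\le k_+k_--k_-$. □

Three objects are needed to describe the suitable answers. The first is the algebraic set

$$\Sigma:=\{\theta\in\mathbb C^D:\ \det E(\theta)=0,\ \operatorname{adj}(E(\theta))\,v(\theta)=0\}.$$

The second is the bordered determinant

$$\pi_U(E):=\det\begin{pmatrix}E&U\\U^\top&0\end{pmatrix},$$

where $U$ is a complex matrix with $k$ rows. It equals $\det E$ when $U$ has no column. The formula for the determinant of a rank one modification gives

$$\pi_U(E+tuu^\top)=\pi_U(E)-t\,\pi_{[U\ u]}(E).\tag{4.1}$$

The third is attached to an affine subspace $\mathcal A\subset\mathbb R^D$ with direction space $\mathcal L$. We put $\mathcal V(\mathcal A):=\{E_h:h\in\mathcal L\}$ and

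$$\mathcal R(\mathcal A):=\{u\in\mathbb C^k:\ uu^\top\in\mathcal V(\mathcal A)^{\mathbb C}\}.$$

A point $\theta\in\mathcal A\cap\Omega$ is called *regular* for $\mathcal A$ if it maximizes the rank of $w'(\theta)|_{\mathcal L}$ over $\mathcal A\cap\Omega$. Since $w$ is rational, the regular points form an open dense subset of $\mathcal A\cap\Omega$.

Consider a chain $\mathbb R^D=\mathcal A_0\supset\dots\supset\mathcal A_q$ of affine subspaces, where $\mathcal A_j$ has codimension $j$ and direction space $\mathcal L_j$. We call it *generic* if the following conditions hold, with the convention $\dim\emptyset=-\infty$.

- **(G1)** $\dim(\Sigma\cap\mathcal A_q^{\mathbb C})\le\dim\mathcal A_q-2$.
- **(G2)** Whenever the columns of $U$ are linearly independent and belong to $\mathcal R(\mathcal A_q)$, the polynomial $\pi_U(E(\theta))$ is not identically zero on $\mathcal A_q$.
- **(G3)** Some point of $\mathcal A_q\cap\Omega$ is regular for each of $\mathcal A_0,\dots,\mathcal A_q$.

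**Lemma 4.3** *Suppose that Assumption 4.1 holds. The chain reduced to $\mathcal A_0$ is generic. For every generic chain and every nonzero $a\in\mathcal L_q$, there is $t\in\mathbb R$ such that the chain extended by $\mathcal A^t:=\{\theta\in\mathcal A_q:a^\top\theta=t\}$ is generic.*

**Proof.** A singular complex symmetric matrix is congruent to a diagonal one. It is therefore a limit of symmetric matrices of rank $k-1$, whose adjugates are nonzero. By surjectivity, $\Sigma$ is nowhere dense in the hypersurface $\det E(\theta)=0$, which gives (G1) for $\mathcal A_0$. After a complex congruence, $\pi_U$ is a nonzero multiple of a principal minor (the empty minor being 1), which gives (G2). Condition (G3) is clear.

We now extend a generic chain. On each irreducible component of $\Sigma\cap\mathcal A_q^{\mathbb C}$, either $a^\top\theta$ is constant, or all its level sets have smaller dimension. So (G1) holds for $\mathcal A^t$ except for finitely many $t$.

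The set $\mathcal R':=\mathcal R(\mathcal A^t)$ does not depend on $t$ and is contained in $\mathcal R(\mathcal A_q)$. Let the columns of $U_0$ be elements of $\mathcal R'$ that form a basis of its span. By (G2), $\pi_{U_0}$ vanishes identically on $\mathcal A^t$ for only finitely many $t$.

Take any other $t$, and suppose that $\pi_U$ vanishes on $\mathcal A^t$ for some $U$ with independent columns in $\mathcal R'$. It then vanishes on the complexification of $\mathcal A^t$. By (4.1), so does $\pi_{[U\ u]}$ for every $u\in\mathcal R'$. In this way we can complete $U$ to a basis of the span of $\mathcal R'$. The resulting polynomial is a nonzero multiple of $\pi_{U_0}$, which is a contradiction. So (G2) holds for $\mathcal A^t$.

Finally, the points of $\mathcal A_q\cap\Omega$ that are regular for all of $\mathcal A_0,\dots,\mathcal A_q$ form a nonempty set $\mathcal O$, open in $\mathcal A_q$. Choose $t$ outside the finitely many exceptions and such that $\mathcal A^t$ meets $\mathcal O$. By density, $\mathcal O\cap\mathcal A^t$ contains a point that is regular for $\mathcal A^t$, which gives (G3). □

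**Lemma 4.4** *Suppose that Assumption 4.1 holds. If a chain is generic and $w$ is constant on $\mathcal A_q\cap\Omega$, then $q\ge q_*$.*

**Proof.** Let $\bar w$ be the constant value, let $\bar\theta$ be a point given by (G3), and put $\bar E:=E(\bar\theta)$ and $\mathcal V:=\mathcal V(\mathcal A_q)$. The affine identity $v(\theta)=E(\theta)\bar w$ extends to $\mathcal A_q^{\mathbb C}$. In particular,

$$v_h=E_h\bar w\quad\text{for all }h\in\mathcal L_q.\tag{4.2}$$

We check the hypotheses of Lemma 4.2 in three steps.

*Nilpotency.* On $\mathcal A_q^{\mathbb C}$ we have $\operatorname{adj}(E)v=(\det E)\bar w$, so every zero of $\det E$ lies in $\Sigma$. A nonconstant polynomial has a zero set of codimension one. By (G1), $\det E$ is therefore constant on $\mathcal A_q^{\mathbb C}$. For $h\in\mathcal L_q$, this gives $\det(I+t\bar E^{-1}E_h)=1$ for all $t$, so $\bar E^{-1}E_h$ is nilpotent.

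*Absence of rank one matrices.* Let $u\in\mathcal R(\mathcal A_q)$. Since the determinant is constant, (4.1) with $U$ empty shows that $\pi_u$ vanishes on $\mathcal A_q$. By (G2), $u=0$.

*Triangular form.* Put $T_j:=w'(\bar\theta)\mathcal L_j$. These subspaces decrease from $T_0=\mathbb R^k$ to $T_q=\{0\}$, and the dimension drops by at most one at each step. They thus contain a complete flag. Fix $j$ and $h'\in\mathcal L_j$, and define for small $t$ the linear map

$$\Lambda(t):\mathcal L_j\to\mathbb R^k,\qquad \Lambda(t)h:=v_h-E_h\,w(\bar\theta+th').$$

Differentiating $Ew=v$ shows that $\Lambda(t)$ is the restriction to $\mathcal L_j$ of $E(\theta)w'(\theta)$ at $\theta=\bar\theta+th'$. Its rank is therefore maximal at $t=0$, where its range is $\bar ET_j$.

Let $\Lambda(0)h_1,\dots,\Lambda(0)h_\rho$ be a basis of this range. Let $h\in\mathcal L_q$, so that $\Lambda(0)h=0$ by (4.2). The vectors $\Lambda(t)h_1,\dots,\Lambda(t)h_\rho$ and $\Lambda(t)h/t$ are linearly dependent. Letting $t\to0$, we obtain

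$$-E_h\,w'(\bar\theta)h'=\Lambda'(0)h\in\bar ET_j.$$

Hence $\bar E^{-1}E_hT_j\subset T_j$. The matrices of $\bar E^{-1}\mathcal V$ are nilpotent and preserve a complete flag, so they are strictly triangular in a common basis.

Lemma 4.2 now gives $\dim\mathcal V\le k_-(k_+-1)$. By surjectivity, the image of $\mathcal L_q$ under $h\mapsto(E_h,v_h)$ has dimension at least $k(k+3)/2-q$. By (4.2), this dimension equals $\dim\mathcal V$. Therefore $q\ge q_*$. □

A *strategy with $q$ queries* evaluates $q$ affine functions of $\theta$, one after the other, and returns a vector $\hat w(\theta)$. The coefficients of each query, and the output, are Borel functions of the preceding answers.

**Proposition 4.5** *Suppose that Assumption 4.1 holds. There is $\varepsilon_1>0$ such that, for every strategy with fewer than $q_*$ queries, the set*

$$\{\theta\in\Omega:\ \|\hat w(\theta)-w(\theta)\|\ge\varepsilon_1\}$$

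*has volume at least $\varepsilon_1$.*

**Proof.** Let $q:=q_*-1$, so that $q<D$. Let $\varphi:\mathbb R^D\to[0,1]$ be continuous and positive exactly on $\Omega$. For an affine subspace $\mathcal A$ of codimension $q$, set

$$\mathcal E(\mathcal A):=\min_{\bar w}\int_{\mathcal A}\min\big(1,\|w(\theta)-\bar w\|\big)\,\varphi(\theta)\,d\theta.$$

The minimum can be restricted to a closed ball containing $w([0,1]^D)$. For $\mathcal A$ of smaller codimension, set recursively

$$\mathcal E(\mathcal A):=\min_a\int_{\mathbb R}\mathcal E\big(\{\theta\in\mathcal A:a^\top\theta=t\}\big)\,dt,\tag{4.3}$$

where $a$ ranges over the unit vectors parallel to $\mathcal A$. At each level, the integrands are continuous with uniformly bounded support, and the minima are taken over a ball or a sphere. By induction, the minima are attained and $\mathcal E$ is continuous on the affine subspaces of each codimension.

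We claim that $\mathcal E(\mathcal A_j)>0$ for every generic chain $\mathcal A_0\supset\dots\supset\mathcal A_j$ with $j\le q$. For $j=q$, this follows from Lemma 4.4. For $j<q$, take a minimizer $a$ in (4.3). By Lemma 4.3 and downward induction, the integrand is positive for some $t$. Since it is continuous, the integral is positive. In particular, $\varepsilon_1:=\mathcal E(\mathbb R^D)/2>0$.

Consider now a strategy with at most $q$ queries. We may assume that it makes exactly $q$ queries, none of which is constant on the subspace defined by the preceding answers. Indeed, a missing or constant query can be replaced by another one whose answer is ignored. Applying Fubini's theorem $q$ times gives

$$\int\min\big(1,\|w(\theta)-\hat w(\theta)\|\big)\,\varphi(\theta)\,d\theta\ \ge\ 2\varepsilon_1.$$

The left-hand side is at most $\varepsilon_1$ plus the volume of the set in the statement. □

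### 4.2 Proof of Theorem 2.3(ii)

We repeat finitely many records a large number of times. The parameter $\theta$ will determine how many copies of each record receive the value $\nu_j=2$.

*Choice of the records.* For a record $(s,y,a,b)\in\mathbb R^r\times\mathbb R^r\times\mathbb R^p\times\mathbb R$, put $\zeta:=(y,a,s)\in\mathbb R^k$. The pairs $(\zeta\zeta^\top,b\zeta)$ span $\mathbb S^k\times\mathbb R^k$. Choose finitely many records whose pairs span this space, and multiply them by a small positive number. Append the same records with $s$ and $y$ exchanged, and then the $r$ records $(e_i,e_i,0,0)$, where the $e_i$ are the unit vectors. Call the resulting list $\xi^{(1)},\dots,\xi^{(D)}$.

For the matrices with these rows, $S^\top Y$ is symmetric, $S^\top S\succeq I$, and $C:=Y-S$ has a norm as small as we wish. With $S^\dagger:=(S^\top S)^{-1}S^\top$, the matrix

$$H:=I+CS^\dagger+(CS^\dagger)^\top-(S^\dagger)^\top C^\top SS^\dagger$$

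is symmetric and satisfies $HS=Y$ and $\|H-I\|\le3\|C\|$. We can thus make it positive definite with condition number at most $\kappa$. This argument applies to all data with the same Gram matrix.

*The data.* Let $L$ be a positive integer and let $\theta\in\Omega\cap L^{-1}\mathbb Z^D$. Take $n=2LD$ variables, consisting of $2L$ copies of each record $\xi^{(\tau)}/\sqrt{2L}$. Give $\nu_j=2$ to $L\theta_\tau$ of these copies and $\nu_j=1$ to the others.

The Gram matrix of $[S\ Y\ A\ b]$ does not depend on $L$ or $\theta$, and neither do $\sigma$ and $\Gamma$. The rows of $[Z\ b]$ are thus $(z_\tau^\top,b_\tau)/\sqrt{2L}$ for fixed $z_\tau$ and $b_\tau$. The system of Lemma 2.1 becomes

$$E(\theta)=J+\sum_\tau\omega(\theta_\tau)z_\tau z_\tau^\top,\qquad v(\theta)=\sum_\tau\omega(\theta_\tau)b_\tau z_\tau,\qquad \omega(t):=\frac{1-t/2}{\sigma+1}+\frac{t/2}{\sigma+2}.$$

This affine map is onto, because $\Gamma$ is nonsingular. For any real $\theta\in[0,1]^D$, the same pair $(E,v)$ arises from the records $(1-\theta_\tau/2)^{1/2}\xi^{(\tau)}$ with $\nu=1$ and $(\theta_\tau/2)^{1/2}\xi^{(\tau)}$ with $\nu=2$. By Lemma 2.1, Assumption 4.1 holds with $(k_+,k_-)=(r+p,r)$. By (2.4), $q_*=Q(r,p)$.

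*From a program to a strategy.* On these data, (2.3) reads

$$t_i=L\sum_\tau\Big[(2-\theta_\tau)\,\phi_i\Big(\tfrac{\xi^{(\tau)}}{\sqrt{2L}},1,t_1,\dots,t_{i-1}\Big)+\theta_\tau\,\phi_i\Big(\tfrac{\xi^{(\tau)}}{\sqrt{2L}},2,t_1,\dots,t_{i-1}\Big)\Big].$$

This formula makes sense for all real $L>0$ and $\theta$. Given the preceding sums, it is affine in $\theta$, and it is constant in $\theta$ if the sum is free.

Let $d_\tau$ and $\hat d_\tau$ be the exact and computed components at a copy of the record $\tau$ with $\nu_j=1$. By Lemma 2.1,

$$(\sigma+1)\sqrt{2L}\;d_\tau=b_\tau-z_\tau^\top w(\theta),\qquad\tau=1,\dots,D.$$

The vectors $z_\tau$ span $\mathbb R^k$. Let $\hat w$ be the least squares solution of these equations when $d_\tau$ is replaced by $\hat d_\tau$. For each $L$, a program of cost less than $Q(r,p)$ thus defines a strategy with fewer than $q_*$ queries. At least $L$ copies of each record have $\nu_j=1$, so on the data above

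$$\|\hat w-w\|\le K\|\hat d-d\|,\tag{4.4}$$

where $K$ depends only on the chosen records.

*Return to integer multiplicities.* By Proposition 4.5, the set $\mathcal B_L$ of all $\theta\in\Omega$ with $\|\hat w-w\|\ge\varepsilon_1$ has volume at least $\varepsilon_1$. The sets $\mathcal B_L$ form a semialgebraic family.

We use the following form of Davenport's lattice point principle [15]. For a semialgebraic family of subsets of $[0,1]^D$, the number of points of $L^{-1}\mathbb Z^D$ in any member is $L^D$ times its volume plus $O(L^{D-1})$, with a constant depending only on the family.

For every large integer $L$, the set $\mathcal B_L$ therefore contains a point of $L^{-1}\mathbb Z^D$. For the corresponding data, (4.4) gives $\|\hat d-d\|\ge\varepsilon_1/K$. Since $B\succeq I$, we also have $0<\|d\|\le\|b\|$, and $\|b\|$ is fixed. The theorem follows with $\varepsilon_0:=\varepsilon_1/(K\|b\|)$. □

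## 5 Approximate directions at linear cost

We now leave the class of vector programs. Let $p=0$, and let $\sigma$ be any positive number.

One could try to estimate $Z^\top\Delta^{-1}Z$ by a random projection. The difficulty is that $E$ may be almost singular through cancellation, because $M$ can be very ill conditioned even when each pair is well behaved. For example, take $s_i=e_{i+1}$ and $y_i=e_{i+1}+2e_i$, so that $\sigma_i=5$. The inverse BFGS formula gives

$$e_{i+1}^\top(M^{(i)})^{-1}e_{i+1}=4\,e_i^\top(M^{(i-1)})^{-1}e_i+1,$$

so $M$ has an eigenvalue smaller than $4^{-r}\sigma$.

We avoid this difficulty by keeping exactly the value of $E$ for $N=0$, which is known from the stored Gram matrix. Only the change due to $N$ is estimated. With the diagonal matrix $R:=(\sigma^{-1}I-\Delta^{-1})^{1/2}$, we have

$$E=E_0-(RZ)^\top(RZ),\qquad E_0:=J+\sigma^{-1}Z^\top Z.$$

Let $\Phi$ be the $m\times n$ random matrix of [12]. Each of its columns has a single nonzero entry $\pm1$, and the positions and signs are independent and uniform. Define

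$$\hat E:=E_0-(\Phi RZ)^\top(\Phi RZ),\qquad \hat H:=\Delta^{-1}-\Delta^{-1}Z\hat E^{-1}Z^\top\Delta^{-1}.\tag{5.1}$$

In the following algorithm, $Z=[Y\ S]\Gamma$ is never formed. The brackets now count multiplications, divisions and square roots.

**Computation of an approximate direction when $p=0$**

1. Update the Gram matrix of $[S\ Y]$, and compute $\Gamma$ and $E_0$. $[4nr+O(r^3)]$
2. Compute $R$ and $\Phi R\,[Y\ S]$. $[2nr+O(n)]$
3. Form and factorize $\hat E$. $[O(mr^2+r^3)]$
4. $\hat d:=\hat Hb$. $[4nr+O(n+r^2)]$

**Theorem 5.1** *Let $p=0$, $\varepsilon,\eta\in(0,1)$ and*

$$\beta:=3+\frac{\sigma_1+\dots+\sigma_r}{\sigma},\qquad m:=\Big\lceil\frac{24\,r^2\beta^2}{\eta\,\varepsilon^2}\Big\rceil.$$

*For each nonnegative diagonal $N$, with probability at least $1-\eta$, the matrix $\hat E$ is nonsingular and*

$$(1-\varepsilon)B^{-1}\preceq\hat H\preceq(1+\varepsilon)B^{-1}.\tag{5.2}$$

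*The algorithm takes $10nr+O\big(n+r^4\beta^2/(\eta\varepsilon^2)\big)$ operations.*

**Proof.** By scaling, we may assume that $\sigma=1$. Then $R^2=N(I+N)^{-1}$, so that $R^2\preceq I$ and $R^2\preceq N$. Dropping the negative terms in (2.1) gives $\|M\|\le\beta-2$.

Put $C:=M-I=B-\Delta$ and $T:=ZE^{-1}Z^\top$. By (2.2),

$$T=\Delta-\Delta B^{-1}\Delta=\Delta B^{-1}C=C-CB^{-1}C.\tag{5.3}$$

For every $x\in\mathbb R^n$, the Cauchy-Schwarz inequality gives

$$\|RCx\|\le\|Mx\|+\|Rx\|\le\|M\|^{1/2}(x^\top Mx)^{1/2}+(x^\top Nx)^{1/2}\le(\beta-1)^{1/2}(x^\top Bx)^{1/2}.$$

Thus $X:=B^{-1/2}CR$ satisfies $\|X\|^2\le\beta-1$. By (5.3),

$$B^{1/2}\Delta^{-1}TR=X\qquad\text{and}\qquad RTR=RCR-X^\top X.$$

Since $-I\preceq RCR\preceq\|M\|I$, it follows that $\|RTR\|\le\beta$.

Let $\Pi$ be the orthogonal projector onto the range of $RZ$, and let $G:=\Pi(\Phi^\top\Phi-I)\Pi$. The diagonal entries of $\Phi^\top\Phi$ equal 1. Its entries above the diagonal are centered and uncorrelated, with variance $1/m$. As in [13, 14], this gives

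$$\mathbb E\|G\|_F^2=\frac2m\sum_{i<j}\big(\Pi_{ii}\Pi_{jj}+\Pi_{ij}^2\big)\le\frac{(\operatorname{tr}\Pi)^2+\operatorname{tr}\Pi}{m}\le\frac{6r^2}{m}.$$

By Markov's inequality, $\beta\|G\|\le\varepsilon/2$ with probability at least $1-\eta$.

On this event, $I-RTRG$ is nonsingular. Since $\hat E=E-Z^\top RGRZ$, the Sherman-Morrison-Woodbury formula gives

$$\hat E^{-1}=E^{-1}+E^{-1}Z^\top RG\,(I-RTRG)^{-1}RZE^{-1}.$$

Substituting in (5.1) and using (2.2), we obtain

$$I-B^{1/2}\hat HB^{1/2}=XG\,(I-RTRG)^{-1}X^\top.$$

The norm of the right-hand side is at most $(\varepsilon/2)/(1-\varepsilon/2)\le\varepsilon$, which is (5.2). The operation count is the sum of the four brackets. □

Neither $N$ nor the smallest eigenvalue of $M$ enters this bound. Under the inequalities $y_i^\top s_i\ge a_1\|s_i\|^2$ and $y_i^\top s_i\ge a_2\|y_i\|^2$ used in the convergence analysis of [1], the choice $\sigma=\sigma_r$ gives $\beta\le3+r/(a_1a_2)$. If $\sigma$ is instead the mean of the $\sigma_i$, then $\beta=r+3$ for arbitrary pairs of positive curvature.

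When (5.2) holds and $b\ne0$, $\hat d$ is a descent direction for the barrier function. Each refinement step $\hat d\leftarrow\hat d+\hat H(b-B\hat d)$ costs $O(nr+r^2)$ and multiplies the error in the $B$-norm by at most $\varepsilon$. For $p\ge1$, one can build $\hat H$ for $M+N$. The matrix $(\hat H^{-1}+AA^\top)^{-1}$ then satisfies (5.2) for the full matrix $B$, but applying it reintroduces terms of order $np(p+r)$.

We conclude that the bounds force a quadratic cost on exact vector programs, with the optimal count $Q(r,p)$, and that randomization removes the term $nr^2$ for approximate directions. These results have three limits. The lower bound concerns solvers that accept arbitrary data, and its constant $\varepsilon_0$ is not explicit, so it does not exclude cheap iterative solutions of moderate accuracy. The value of $m$ in Theorem 5.1 gives a saving only when $n$ is very large. Finally, we have not analyzed rounding errors or run numerical tests.
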